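# STOCHASTIC APPROXIMATION AND CONSTRAINED LOCAL MINIMA: A SHARP CONDITION ON THE GAINS

Claude

*Autonomous unpublished manuscript*

> The paper determines, apart from a boundary case, the power-law gains for which a stochastic approximation with isotropic Gaussian noise is certain to approach the local minima of an analytic function $f(\cdot)$ on a compact set $C=\{x: q^i(x)\le 0,\ i=1,\dots,s\}\subset R^r$. The $q^i$ are analytic, and $C$ is a convex body or satisfies the Mangasarian–Fromovitz condition. Steps which leave $C$ are discarded, and the bias of the gradient estimates is small. The step sizes are $a_n\propto n^{-\alpha}$, $1/2<\alpha\le1$, and the noise in a step has variance $2a_nT_n$, with $T_n\propto n^{-\beta}$, $0<\beta\le\alpha$. If $\alpha+r\beta<1$, the iterates converge w.p. 1 to a connected set of local minima, however degenerate the stationary points may be. If $\alpha+r\beta>1$, there is a polynomial on a box for which they converge, with positive probability, to an isolated stationary point which is not a local minimum. For problems in which $-\nabla f$ points into $C$ along the boundary, $r$ is replaced by $(r+1)/2$ in both statements. The results apply to Kiefer–Wolfowitz procedures which take all observations in $C$.

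*Key words and phrases.* Constrained stochastic approximation, Kiefer–Wolfowitz procedure, local minima, degenerate saddle points.

**1. Introduction.** Let $f(\cdot)$ be an unknown function whose values can be observed, with noise, at points of a known compact set $C=\{x\in R^r: q^i(x)\le0,\ i=1,\dots,s\}$. Kushner (1974) posed the problem of finding a *local minimum* of $f$ in $C$ from such observations. Judging that this usually cannot be guaranteed without convexity, he proved convergence to points where a first order necessary condition holds. This paper asks when stochastic approximation solves the original problem.

We study the recursion

$$\tilde X_{n+1}=X_n-a_n(\nabla f(X_n)+b_n)+\delta_nZ_n,\qquad \delta_n^2=2a_nT_n,\tag{1}$$

with $X_{n+1}=\tilde X_{n+1}$ if $\tilde X_{n+1}\in C$, and $X_{n+1}=X_n$ otherwise. Here $Z_n$ is a standard normal vector and $b_n$ is a small bias. We call $T_n$ the *temperature*. The procedure of Kiefer and Wolfowitz (1952), with Gaussian errors and difference interval $c_n$, has this form with $T_n\propto a_n/c_n^2$. For other errors the Gaussian term can be added by the experimenter (Section 4).

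EXAMPLE 1. Let $f=x_1^4+x_2^4-3x_1^2x_2^2$ on $[0,1]^2$. The origin satisfies the first and second order necessary conditions, and it minimizes $f$ along both edges through it. Yet $f$ decreases along the diagonal. No linearization can detect this.

EXAMPLE 2. Write $z=(x,y)\in[-1,1]\times[0,1]^{r-1}$, and let

$$f(z)=|z|^{2k}(y_1+\dots+y_{r-1})-x^{2m+1}+x^{2m+2},\qquad 1\ll k\ll m.$$

The origin is an isolated stationary point, and $f$ decreases from it along the edge $y=0$. Heuristically, at temperature $T$ the iterates wander in a wide flat region whose only exit is a channel of width about $T$ along that edge. The rate of escape is then about $T\cdot T^{r-1}$. This suggests that the series $\sum a_nT_n^r$ decides whether they ever leave.

The two main theorems confirm this for $a_n\propto n^{-\alpha}$, $T_n\propto n^{-\beta}$, under the regularity and bias conditions (A1)—(A4) below. If $\alpha>1/2$ and $\alpha+r\beta<1$, no analytic problem can hold the iterates away from the local minima (Theorem 1). If $\alpha+r\beta>1$, some polynomial problem does (Theorem 2). If $-\nabla f$ points inward at the boundary, the critical exponent is $(r+1)/2$ in place of $r$. Thus constraints nearly double it. The usual requirement $\sum a_n^2/c_n^2<\infty$, which is part of Kushner's condition (17), means $\alpha+\beta>1$. It puts the gains on the wrong side of the threshold in every dimension.

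The known theorems on avoidance of traps need a linearly unstable direction (Pemantle (1990), Brandière and Duflo (1996)). Davis, Drusvyatskiy and Jiang (2021) and Bianchi, Hachem and Schechtman (2024) extend them to constrained and nonsmooth problems. They obtain convergence to local minima for *generic* linear perturbations of a definable objective, whereas Theorem 1 holds for each given objective. Greenstein and Hallak (2026) obtain directional stationarity for randomized feasible direction methods. That degenerate points can attract is known in one dimension (Pemantle (1991), Karatapanis (2021)). Case I of Theorem 2 is of that type. The traps of Case II persist when $\sum\delta_n^2=\infty$.

Logarithmic cooling gives global minima (Kushner (1987), Gelfand and Mitter (1991)), but the temperature, and with it the error, then decays only logarithmically. The path method of Holley, Kusuoka and Stroock (1989) bounds spectral gaps of diffusions up to a polynomial factor in $T$, and Zhang, Liang and Charikar (2017) bound hitting times by a restricted Cheeger constant. We use the path method, but here the polynomial factor is the whole question. Its exact power is obtained by cutting the range of $f$ into thin bands, and charging each band a time proportional to its volume.

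Section 2 proves convergence, Section 3 constructs the traps, and Section 4 treats Kiefer–Wolfowitz procedures.

**2. Convergence to local minima.** Assume that

(A1) $f(\cdot)$ has continuous second derivatives near the compact set $C$, and its graph over $C$ is definable in an o-minimal structure on the real field.

(A2) There are $t_0>0$ and a bounded Lipschitz vector field $v(\cdot)$ such that $x+t(v(x)+z)\in C$ whenever $x\in C$, $0\le t\le t_0$, $|z|\le1$.

(A3) $a_n=a_1n^{-\alpha}$ and $T_n=T_1n^{-\beta}$, where $a_1,T_1>0$ and $0<\beta\le\alpha\le1$.

(A4) With $\mathscr B_n$ the $\sigma$-algebra of the data available when $X_n$ is computed, $Z_n$ is standard normal and independent of $(\mathscr B_n,b_n)$. Also $E_{\mathscr B_n}|b_n|^2\le\varepsilon_n^2$, for numbers $\varepsilon_n$ with $\sum a_n\varepsilon_n^2/T_n<\infty$.

We will also consider the following strengthening of (A2).

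(A2′) (A2) holds with $v=-M\nabla f$ for some $M>0$.

(A1) holds if $f$ and the $q^i$ are real analytic and $C$ is compact. If $C$ is convex and contains the ball of radius $t_0$ about $x_0$, then (A2) holds with $v(x)=(x_0-x)/t_0$. By a partition of unity, it also holds if the $q^i$ are continuously differentiable and at each $x\in C$ some $h$ has $\langle\nabla q^i(x),h\rangle<0$ for all active $i$. This is the Mangasarian–Fromovitz condition. If $h=-\nabla f(x)$ serves, then (A2′) holds.

Multiplying by a cutoff, we suppose that $f$ is defined on $R^r$, with first and second derivatives bounded by $L$. The letters $K$ and $c$ denote positive constants, independent of $n$, which may change from line to line.

Let $C_\ell=\{x\in C:f(x)\le\ell\}$. A *bottom* is a connected component of some $C_\ell$ on which $f\equiv\ell$. Definability is used only through two facts, which follow from standard results in van den Dries (1998).

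(F1) Each $C_\ell$ has finitely many components. There is a $\Lambda<\infty$, independent of $\ell$, such that any two points of a component are joined within it by a path of length at most $\Lambda$.

Indeed, by the trivialization and triangulation theorems, the joining paths can be chosen as a definable family. Their coordinates then have a uniformly bounded number of monotone pieces.

(F2) There are finitely many bottoms, and each consists of local minima.

Indeed, a bottom is at positive distance from the rest of its $C_\ell$, so its points are local minima. The set of local minima is definable, so it has finitely many components. These are path connected, and hence $f$ is constant on each. Every bottom is one of them.

THEOREM 1. *Assume* (A1)—(A4) *and $\alpha>1/2$. Put $\nu=r$, or $\nu=(r+1)/2$ if* (A2′) *holds, and suppose that*

$$\alpha+\nu\beta<1.\tag{2}$$

*Then* w.p. 1 *there is a (random) bottom $B$ such that $\operatorname{dist}(X_n,B)\to0$ and $f(X_n)-f(B)=O(T_n^{1-\eta})$ for every $\eta>0$. In particular, every accumulation point of $\{X_n\}$ is a local minimum of $f$ in $C$. If there are only finitely many local minima, $X_n$ converges to one of them.*

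The proof uses four lemmas. Note that (2) gives $\beta<1/2<\alpha$, so $\delta_n/T_n\to0$. All estimates are for large $n$, and the subscript $n$ is often dropped.

*A reversible chain.* Let $\varphi_\delta$ be the $N(0,\delta^2I)$ density, and define

$$J_n(x,y)=\varphi_\delta(y-x)e^{-(f(x)+f(y))/2T},\qquad \pi_n(x)=\int_{R^r}J_n(x,y)\,dy.$$

Let $Q_n$ be the kernel on $C$ which draws $y$ from the density $J_n(x,\cdot)/\pi_n(x)$, moves to $y$ if $y\in C$, and otherwise stays at $x$. (This is a locally balanced proposal in the sense of Zanella (2020).) Since $J_n$ is symmetric, $Q_n$ is reversible for $\pi_n(x)\,dx$ on $C$. Since $\varphi_\delta$ is positive definite, $Q_n$ is a nonnegative operator.

We have $\pi_n=e^{-f/T}\psi_n$, where $\psi_n(x)=E\exp\{-(f(x+\delta Z)-f(x))/2T\}$. Because $\delta/T\to0$, $\psi_n$ tends uniformly to 1, and its derivatives with respect to $\log\delta$ and $\log T$ are bounded. Thus

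$$\tfrac12\le\psi_n\le2,\qquad|\log\psi_{n+1}-\log\psi_n|\le K/n.\tag{3}$$

LEMMA 1. *For large $n_0$, the law of $\{X_n,\ n\ge n_0\}$ is absolutely continuous with respect to that of the Markov chain with kernels $Q_n$ and the same initial distribution.*

PROOF. Given $X_n=x$ and $b_n=b$, let $p$ be the normal density of $\tilde X_{n+1}$, and let $\tilde p=J_n(x,\cdot)/\pi_n(x)$. Since $a/\delta^2=1/2T$,

$$\nabla\log(p/\tilde p)(y)=(\nabla f(y)-\nabla f(x)-b)/2T.$$

The Hessian of $-\log\tilde p$ is at least $I/2\delta^2$ once $2aL\le1$. The Bakry–Émery logarithmic Sobolev inequality (Bakry, Gentil and Ledoux (2014)) therefore bounds the relative entropy of $p$ with respect to $\tilde p$ by

$$\delta^2\int|\nabla\log(p/\tilde p)|^2p\,dy\le K\delta^2T^{-2}(\delta^2+|b|^2)\le K(a^2+a|b|^2/T).$$

Discarding infeasible steps and averaging over $b_n$ cannot increase relative entropy. By the chain rule, the relative entropy of the two laws is at most $K\sum(a_n^2+a_n\varepsilon_n^2/T_n)$, which is finite. □

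It suffices to prove Theorem 1 for this chain, which we denote by $\{X_n\}$ for the rest of the section.

LEMMA 2. *For small $T$ there are a vector field $w$ and a radius $\rho$ such that $|w|\le K\rho$, $w$ has Lipschitz constant at most $1/2$, and*

$$x+t(w(x)+z)\in C,\qquad f(x+t(w(x)+z))\le f(x)+KT\tag{4}$$

*for $x\in C$, $0\le t\le1$, $|z|\le\rho$. One can take $\rho=T$ under* (A2), *and $\rho=cT^{1/2}$ under* (A2′).

PROOF. Under (A2), take $w=Tv$.

Under (A2′), fix $t_1\le t_0$ with $t_1ML\le1/2$. Let $w=\tau v$, where $\tau(x)=t_1\min(1,T^{1/2}/|\nabla f(x)|)$. Then $w$ is $-t_1M$ times the projection of $\nabla f$ on the ball of radius $T^{1/2}$, which gives the bounds on $w$. Let $\rho=t_1\min(M,1/L)T^{1/2}$. Then $\rho\le\tau\le t_0$, so the inclusion in (4) follows from (A2′).

If $|\nabla f(x)|\ge T^{1/2}$, then $\langle\nabla f(x),w(x)+z\rangle\le0$. Otherwise this inner product is at most $KT$. The second order term in Taylor's formula is also at most $KT$. □

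In both cases,

$$\delta_n^{-2}\rho_n^{1-r}\le Ka_n^{-1}T_n^{-\nu}.\tag{5}$$

Fix $\eta\in(0,1)$ with $\alpha+(\nu+\eta)\beta<1$. We work on a block of times $N\le n\le2N$, on which $\delta_n$, $T_n$ and $\rho_n$ vary by bounded factors. Put $\Delta=T_N^{1-\eta}$.

Define the *depth* $D(x)$ to be $f(x)$ minus the minimum of $f$ over the component of $C_{f(x)}$ which contains $x$. This is a definable, hence Borel, function. For each level $\ell$, let

$$A_\ell=\{x\in C:\ \ell-2\Delta<f(x)\le\ell+\Delta,\ D(x)\ge4\Delta\},$$

$$V(\ell)=\operatorname{vol}\{x\in C:|f(x)-\ell|\le2\Delta\}.$$

For $H\subset C$, write $\mathcal E_H(u)=\frac12\iint_{H\times H}(u(x)-u(y))^2J_n(x,y)\,dx\,dy$. Thus $\mathcal E_C$ is the Dirichlet form of $Q_n$.

LEMMA 3. *If $N\le n\le2N$ and $u\in L^2(C)$ vanishes outside $A_\ell$, then*

$$\int u^2\pi_n\,dx\le K\delta^{-2}\big(\rho^2+V(\ell)\rho^{1-r}\big)\,\mathcal E_C(u).\tag{6}$$

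PROOF. Let $\Gamma$ be a set of pairs $(x,y)$ with $|x-y|\le K\rho$. Suppose that each segment $[x,y]$ lies in $H$, and that $f\le g(x,y)+KT$ on it. We claim that

$$\iint_\Gamma(u(x)-u(y))^2e^{-g(x,y)/T}dx\,dy\le K\rho^{r+2}\delta^{-2}\mathcal E_H(u).\tag{7}$$

Divide each segment into $j=\lceil K\rho/\delta\rceil$ equal parts by points $x_0,\dots,x_j$. Then

$$(u(x)-u(y))^2\le j\sum_i(u(x_i)-u(x_{i+1}))^2,\qquad e^{-g/T}\le K\delta^rJ_n(x_i,x_{i+1}).$$

The linear map $(x,y)\mapsto(x_i,x_{i+1})$ has determinant $j^{-r}$. So the left side of (7) is at most $Kj^{r+2}\delta^r\mathcal E_H(u)$, as claimed.

Let $\bar u(x)$ be the mean of $u$ over the ball of radius $\rho/2$ about $x+w(x)$. By Jensen's inequality, (4), and (7) with $g(x,y)=f(x)$,

$$\int_{A_\ell}(u-\bar u)^2e^{-f/T}dx\le K\rho^2\delta^{-2}\mathcal E_C(u).\tag{8}$$

Now fix $x\in A_\ell$. By (F1), a path of length at most $\Lambda$ in $C_{f(x)}$ joins $x$ to a point $x^*$ with $f(x^*)\le f(x)-4\Delta\le\ell-3\Delta$. Since $KT<\Delta$, (4) gives $\bar u(x^*)=0$.

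Choose points $p_0=x,\dots,p_j=x^*$ on the path, with $j\le K/\rho$, so that consecutive centers $p_i+w(p_i)$ are at most $\rho/2$ apart. Pass to a shortest subchain with this property and the same endpoints. Nonconsecutive centers are then more than $\rho/2$ apart. Hence the balls $H_i$ of radius $\rho$ about the centers cover no point more than $K$ times.

Each $H_i$ lies in $C$, has $f\le f(x)+KT$ on it, and contains the balls which define $\bar u(p_i)$ and $\bar u(p_{i+1})$. Apply (7) with $\Gamma=H_i\times H_i$ and with $g$ equal to the constant $f(x)$. This gives

$$(\bar u(p_i)-\bar u(p_{i+1}))^2e^{-f(x)/T}\le K\rho^{2-r}\delta^{-2}\mathcal E_{H_i}(u).$$

By the Schwarz inequality and the bounded overlap,

$$\bar u(x)^2e^{-f(x)/T}\le K\rho^{1-r}\delta^{-2}\mathcal E_C(u).$$

Integrate over $A_\ell$, whose volume is at most $V(\ell)$, and combine the result with (8) and (3). □

From now on $\delta$, $\rho$ and $T$ denote the values at time $N$, so that $\Delta/T=T^{-\eta}$. For a large constant $K_0$, put

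$$m(\ell)=\big\lceil K_0T^{-\eta}\delta^{-2}\big(\rho^2+V(\ell)\rho^{1-r}\big)\big\rceil.$$

LEMMA 4. *Let $N\le n_1\le2N$. Given $X_{n_1}=x$, with $f(x)=\ell$, each of the following events has probability at most $N^K\exp(-T^{-\eta}/2)$.*

(a) *$f(X_n)>\ell+\Delta$ for some $n\in[n_1,2N]$.*

(b) *$n_1+m(\ell)\le2N$, and $X_n\in A_\ell$ for all $n\in[n_1,n_1+m(\ell)]$.*

PROOF. Put $\hat\pi_n=e^{\ell/T_n}\pi_n$. By (3), on $\{f\le\ell+\Delta\}$,

$$\hat\pi_n\le e^{g_n}\hat\pi_{n+1},\qquad g_n=\Delta(T_{n+1}^{-1}-T_n^{-1})+K/n.\tag{9}$$

Since $2^\beta-1<1/2$, the sum of the $g_n$ over the block is at most $\Delta/2T+K$.

We separate the paths according to the step $n'$ at which the chain first moves. On that event, the density of $X_{n'+1}$ is at most

$$2\varphi_{\delta_{n'}}(y-x)e^{-(f(y)-\ell)/2T_{n'}}\le K\delta^{-r}\hat\pi_{n'}(y).\tag{10}$$

Here we used $|f(y)-\ell|\le L|y-x|$ and $\delta=o(T)$.

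(a) The kernel $Q_n$ preserves $\hat\pi_n$. By (9), (10) and induction, the density of $X_{n+1}$, on the event that the level $\ell+\Delta$ has not been exceeded by time $n$, is at most $K\delta^{-r}e^{\Delta/2T}\hat\pi_n$. The $\hat\pi_n$-measure of $\{y\in C:f(y)>\ell+\Delta\}$ is at most $Ke^{-\Delta/T}$. Summing over $n$ and $n'$ gives the bound.

(b) By (A2), the ball of radius $\delta_n$ about $x+\delta_nv(x)$ lies in $C$. So each step is a move with probability at least $c$. As $\rho\ge\delta$, the first move occurs within $m(\ell)/2$ steps, except with probability $\exp(-T^{-\eta})$.

For a density $\mu$ on $A_\ell$, let $\|\mu\|_n^2=\int\mu^2/\hat\pi_n\,dx$. By reversibility, nonnegativity of $Q_n$, and Lemma 3, one step followed by restriction to $A_\ell$ multiplies $\|\mu\|_n$ by at most $1-\lambda$, where

$$\lambda=c\,\delta^2/\big(\rho^2+V(\ell)\rho^{1-r}\big).$$

By (9), $\|\mu\|_{n+1}^2\le e^{g_n}\|\mu\|_n^2$. The total mass of $\mu$ is at most $\|\mu\|_n\hat\pi_n(A_\ell)^{1/2}$, and $\hat\pi_n(A_\ell)\le Ke^{3\Delta/T}$. Starting from (10), the probability of remaining in $A_\ell$ for $m(\ell)/2$ further steps is therefore at most

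$$K\delta^{-r}\exp\big(4T^{-\eta}-\lambda m(\ell)/2\big).$$

Take $K_0$ so large that $\lambda m(\ell)\ge10T^{-\eta}$, and sum over $n'$. □

PROOF OF THEOREM 1. Let $N$ run through the powers of 2. By the Borel–Cantelli lemma, w.p. 1, for all large $N$ neither event of Lemma 4 occurs for any $n_1\in[N,2N]$. The Gaussian tail of the proposals also gives $|X_{n+1}-X_n|\to0$ w.p. 1. Fix such a path. Adding the bounds from (a) over successive blocks, we get

$$f(X_n)\le f(X_{n_1})+KT_{n_1}^{1-\eta}\qquad\text{for all large }n_1\text{ and all }n\ge n_1.\tag{11}$$

*Every late block contains a time at which $D(X_n)<4\Delta$.* Suppose not. Starting at any time in the block, at level $\ell$, the chain leaves $A_\ell$ within $m(\ell)$ steps, provided that so many steps remain. It can leave only by falling to level $\ell-2\Delta$ or lower.

Repeating this from time $N$ produces levels $\ell_0>\ell_1>\cdots$ at least $2\Delta$ apart. There are at most $K/\Delta$ such levels, and $\sum V(\ell_i)\le3\operatorname{vol}C$. Since $\rho^2\le K\Delta$, (5) gives

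$$\sum m(\ell_i)\le KT^{-\eta}\delta^{-2}\big(\rho^2/\Delta+\rho^{1-r}\big)\le KN^{\alpha+(\nu+\eta)\beta}=o(N).$$

So the repetition never runs out of time. This is impossible, because $f$ is bounded below.

For a bottom $B$, let $B(t)$ be the component of $C_{f(B)+t}$ which contains it. As $t\downarrow0$, these compact connected sets decrease to a connected subset of $C_{f(B)}$, that is, to $B$. Every component of a set $C_\ell$ contains a bottom on which $f$ attains its minimum over that component. Hence $D(x)<4\Delta$ implies $x\in B(4\Delta)$ for some bottom $B$.

By (F1) and (F2), choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhoods of the bottoms in $C$ are disjoint, and $f>f(B)$ at points of the neighborhood of $B$ which are not in $B$. For some $\varepsilon'>0$ we then have $f\ge f(B)+\varepsilon'$ on the shell $\{x\in C:\varepsilon/2\le\operatorname{dist}(x,B)\le\varepsilon\}$.

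In each late block the chain visits some $B(4\Delta)$, and so comes within $\varepsilon/2$ of $B$. By (11) it never afterwards enters the shell, and its steps are too short to jump over it. Thus $B$ is the same for all late blocks, and

$$0\le f(X_n)-f(B)\le KT_N^{1-\eta}\qquad(2N\le n\le4N).$$

Compactness gives $\operatorname{dist}(X_n,B)\to0$. Finally, let $\eta$ tend to 0 along a sequence. □

**3. Traps when the condition is reversed.** In this section $\{X_n\}$ is again given by (1), and we do not require $\alpha>1/2$.

THEOREM 2. *Assume* (A3). *Let $\nu=r$ or $\nu=(r+1)/2$, and suppose that $\alpha+\nu\beta>1$. Then there are a box $C\subset R^r$ and a polynomial $f$ for which the origin is an isolated Kuhn–Tucker point and not a local minimum, and*

$$P\{X_n\to0\}>0$$

*for every initial point in $C$, whenever* (A4) *holds. If $\nu=(r+1)/2$, the origin is interior to $C$ and* (A2′) *holds.*

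PROOF. It suffices to prove the following for $b_n\equiv0$: for every large $n_0$ there is a subset of $C$ of positive volume from which, starting at time $n_0$, $X_n\to0$ with probability at least $1/2$.

Indeed, $X_{n_0}$ lies in that set with positive probability, since the normal density is positive. Given $\mathscr B_{n_0}$, the relative entropy of the future with bias, with respect to the future without it, is at most $\sum_{n\ge n_0}a_n\varepsilon_n^2/4T_n$. By Pinsker's inequality, the bias changes probabilities by less than $1/4$ when $n_0$ is large.

Write $z=(x,y)\in R\times R^{r-1}$ and $G(x)=x^{2m+2}-x^{2m+1}$. In the examples below, $f(x,0)=G(x)$, and $y_j\,\partial f/\partial y_j>0$ whenever $y_j\ne0$. So the origin is an isolated Kuhn–Tucker point and is not a local minimum. When $C=[-1,1]^r$ we also have $x\,\partial f/\partial x>0$ for $|x|=1$, so (A2′) holds.

We may ignore the faces $|x|=1$ and $|y_j|=1$. On the events to be constructed, the recursion without these faces stays inside the box, and so agrees with (1).

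*Case* I: $\alpha+\beta>1$. Let $C=[-1,1]^r$ and $f=|y|^2+G(x)$. Put $\epsilon=(\alpha+\beta-1)/3$, and choose $m$ with $2m\epsilon>1+\epsilon$. The vector $M_n=\sum_{i\ge n}\delta_iZ_i$ is normal with variance $O(n^{-3\epsilon})$. So for large $n_0$, with probability at least $1/2$, $|M_n|\le n^{-\epsilon}$ for all $n\ge n_0$.

Start within $1/8$ of $(-1/4,0)$, and write $X_n+M_n=(\xi_n,\chi_n)$. Then $\xi_{n+1}=\xi_n-a_nG'(x_n)$. If $-1/2\le\xi_n\le-2n^{-\epsilon}$, then $x_n<0$, $|x_n|\le2|\xi_n|$, and

$$\xi_n\le\xi_{n+1}\le\xi_n+Ka_n\xi_n^{2m}\le-2n^{-\epsilon}+Kn^{-2m\epsilon}\le-2(n+1)^{-\epsilon}.$$

The third inequality holds because $t+Ka_nt^{2m}$ is increasing on $[-1,0]$. Thus $\xi_n$ increases to a nonpositive limit, which is 0 since $\sum a_n=\infty$.

Also, $\chi_{n+1}$ is a convex combination of $\chi_n$ and the $y$-part of $M_n$, with weight $2a_n$ on the latter. So $\chi_n$ stays small and tends to 0.

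*Case* II: $\alpha+\beta\le1$. Here $r\ge2$. If $\nu=r$, let $p=1$ and $C=[-1,1]\times[0,1]^{r-1}$. If $\nu=(r+1)/2$, let $p=2$ and $C=[-1,1]^r$. Thus $\nu=1+(r-1)/p$. For $k$ a multiple of 4, define

$$F=|z|^{2k}\sum_jy_j^p,\qquad f=F+G,\qquad\kappa=2k/p,\qquad d=\kappa(r-1)/2,$$

$$R=|z|^{2k}|y|^p,\qquad S=x^2-\kappa|y|^2.$$

Then $d$ is an even integer and $R\le F\le r^{1/2}R$. Direct calculation gives

$$\langle z,\nabla F\rangle=(2k+p)F,\qquad\langle(0,y),\nabla F\rangle=pF+2kF|y|^2/|z|^2.\tag{12}$$

Since $\nabla S=2z-2(\kappa+1)(0,y)$, it follows that

$$-\langle\nabla S,\nabla F\rangle=4k(\kappa+1)F|y|^2/|z|^2.\tag{13}$$

Thus the gradient flow nearly conserves $S$ when $|y|\ll|x|$, while the noise drives $S$ down. This is an entropy barrier in the sense of Zwanzig (1992). Similar conserved quantities occur in Du, Hu and Lee (2018), and the moment calculation below is of the kind used by Lamperti (1960).

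*Choice of constants.* Choose a small $\eta\in(0,1/3)$, then $k\ge2/\eta$, and then a small $\zeta\in(0,(1-3\eta)/k)$, so that

$$\theta\equiv1-\eta+(1-3\eta)(d-1)/k-\zeta d\quad\text{satisfies}\quad\alpha+\theta\beta>1.\tag{14}$$

This is possible because $d/k=\nu-1$, so that $\theta$ can be made arbitrarily close to $\nu$. Choose integers $m\ge2/\zeta$ and $l>p/(2\eta\beta)$. Put

$$\Omega_n=\{R\le T_n^{1-\eta},\ S\le T_n^\zeta\},\qquad\omega=T_n^{(1-3\eta)/k}.$$

The following estimates are uniform for $X_n=z\in\Omega_n$, with $n$ large. If $|z|^2\ge\omega$, the bound on $R$ gives

$$|y|^2\le|y|^p\le T^{2\eta}\le T^{3\eta/2}\omega.\tag{15}$$

Hence $|y|^2\le\omega$ on all of $\Omega_n$, and $|z|^2=S+(\kappa+1)|y|^2\le2T^\zeta$. In particular, $|\nabla f|=o(1)$ and $|G'(x)|\le KT^2$. By (A3), $a\le K\delta$ and $\delta\le KT$.

*One step.* Let $h$ be the proposed increment, and let $\hat E$ denote expectation given that it is accepted. The acceptance probability is at least $c$, and $\hat E|h|^i\le K\delta^i$ for each fixed $i$.

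If $p=2$ there is no conditioning. If $p=1$, the $x$-coordinate is unaffected by the conditioning. The new $y_j$ is then a normal variable with mean $\bar y_j=y_j-a\,\partial f/\partial y_j\ge-a|\nabla f|$ and variance $\delta^2$, conditioned to be nonnegative. Its first two moments are

$$\bar y_j+\delta\mu_j\qquad\text{and}\qquad\bar y_j^2+\delta^2+\delta\bar y_j\mu_j,\tag{16}$$

where $\mu_j$ is the ratio of the standard normal density to the distribution function at $\bar y_j/\delta$. We have $0\le\mu_j\le K$, $y_j\mu_j\le K\delta$, and $\delta\bar y_j\mu_j\ge-o(\delta^2)$. For $p=2$, (16) holds with $\mu_j=0$.

*Control of $R$.* Let $u=R^{2l/p}=|z|^{2\kappa l}|y|^{2l}$. The $i$th derivatives of this polynomial are bounded by $Ku|y|^{-i}$, and $|\partial u/\partial y_j|\le Ku|y_j|/|y|^2$. By (12), $\langle\nabla u,\nabla F\rangle\ge uR/|y|^2$. If $|y|\ge\delta$, the finite Taylor expansion and (16) therefore give

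$$\hat Eu(z+h)-u(z)\le a\,u(z)|y|^{-2}(KT-R).$$

Take $K_1$ large. If $R\ge K_1T$, then $|y|\ge\delta$, and the right side is at most $-\frac12aT^{1-\zeta}u(z)$.

If $R<K_1T$, note that $R^{1/p}=|z|^\kappa|y|$ changes by at most $K|h|(1+|h|)^\kappa$ in one step. So both $u(z)$ and $\hat Eu(z+h)$ are at most $KT^{2l/p}$. In either case,

$$E_{\mathscr B_n}u(X_{n+1})\le(1-caT^{1-\zeta})u(z)+KT^{2l/p}.\tag{17}$$

*Control of $S$.* Let $U=S(z+h)-S(z)$. By (13) and (16),

$$\hat EU\le KaF|y|^2/|z|^2+\delta^2(1-2d+o(1)),\tag{18}$$

the first term being 0 at $z=0$.

Suppose that $S\ge\omega$. By (15), the first term in (18) is $O(aT^{1+\eta/2})=o(\delta^2)$. Also $|y|^2=o(S)$ and $x^2=S(1+o(1))$. With $h_0$ the $x$-coordinate of $h$, we have $U=2xh_0+O(|y||h|+|h|^2)$. Hence

$$\hat EU^2=4S\delta^2(1+o(1)),\qquad\hat E|U|^i\le K(S^{1/2}\delta)^i.$$

Since $d$ is even and $\delta^2=o(S)$, the binomial theorem gives

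$$\hat E(S+U)_+^d-S^d\le d\,S^{d-1}\delta^2\big[1-2d+2(d-1)+o(1)\big]=-d\,S^{d-1}\delta^2(1+o(1)).$$

As $S\le T^\zeta$, this is at most $-caT^{1-\zeta}S^d$.

Suppose next that $S<\omega$. Then $|z|^2\le K\omega$, so $\hat E|U|^i\le K(\omega^{1/2}\delta)^i$. By (18), $\hat EU\le KaT^{1-\eta}$. Taylor's formula gives

$$\hat E(S+U)_+^d-S_+^d\le d\,S_+^{d-1}\hat EU+K\hat E\big[(\omega+|U|)^{d-2}U^2\big]\le KaT^{1-\eta}\omega^{d-1}.$$

Since $\omega\le T^\zeta$, the two cases together give

$$E_{\mathscr B_n}S_+^d(X_{n+1})\le(1-caT^{1-\zeta})S_+^d(z)+KaT^{1-\eta}\omega^{d-1}.\tag{19}$$

*Conclusion.* Put

$$W_n=T_n^{-2l(1-\eta)/p}u(X_n)+T_n^{-\zeta d}S_+^d(X_n).$$

Then $W_n>1$ whenever $X_n\notin\Omega_n$. The two normalizing factors grow by $1+O(1/n)$ per step, while $na_nT_n^{1-\zeta}\to\infty$ because $\alpha+\beta\le1$. So (17) and (19) give, on $\{X_n\in\Omega_n\}$,

$$E_{\mathscr B_n}W_{n+1}\le W_n+\gamma_n,\qquad\gamma_n=KT_n^{2l\eta/p}+Ka_nT_n^\theta.$$

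By (14) and the choice of $l$, $\sum\gamma_n<\infty$. Take $n_0$ with $\sum_{n\ge n_0}\gamma_n\le1/4$, and start in the neighborhood of the origin in $C$ on which $W_{n_0}\le1/4$.

Stopping at the first $n$ with $X_n\notin\Omega_n$ shows that such an $n$ exists with probability at most $1/2$. On the complementary event, $|X_n|^2\le2T_n^\zeta\to0$. □

*Remark on stochastic gradient descent.* Gradient observations with independent $N(0,\sigma^2I)$ errors give (1) with $b_n=0$ and $T_n=\sigma^2a_n/2$, so that $\beta=\alpha$. Hence, for every $\alpha\in(2/(r+3),1]$, this method converges with positive probability to an isolated interior critical point of some polynomial which is not a local minimum. No step size $n^{-\alpha}$, $0<\alpha\le1$, avoids such points in all dimensions.

**4. Kiefer–Wolfowitz procedures which satisfy (A4).** Let $v$ be a known field satisfying (A2), and let $c_n=c_1n^{-\gamma}\le t_0$. Let $e_1,\dots,e_r$ be the coordinate vectors, and write $Y(x)$ for an observation at $x$. Put $\bar X_n=X_n+c_nv(X_n)$, and define the vector $DY_n$ by

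$$DY_n^j=\big[Y(\bar X_n+c_ne_j)-Y(\bar X_n-c_ne_j)\big]/2c_n,\qquad j=1,\dots,r.$$

By (A2), *all of these observations are taken in $C$*. As before, a proposed point outside $C$ is discarded.

THEOREM 3. *Assume* (A1) *and* (A2), *and let $a_n=a_1n^{-\alpha}$ with $1/2<\alpha\le1$.*

(a) *Let the observation errors be independent $N(0,\sigma^2)$, $\sigma>0$, and let $1/4<\gamma<\alpha/2$. Then $\tilde X_{n+1}=X_n-a_nDY_n$ has the form* (1), *and* (A3), (A4) *hold with $\beta=\alpha-2\gamma$. Thus the conclusion of Theorem 1 holds if $\alpha+r(\alpha-2\gamma)<1$, and it fails for some polynomial on a box if $\alpha+r(\alpha-2\gamma)>1$.*

(b) *Suppose only that, given the past, each observation $Y(x)$ has mean $f(x)$ and variance at most $\sigma^2$. Let $\gamma=1/2$, and let $T_n=T_1n^{-\beta}$ with $0<\beta<\alpha$. Let $\overline{DY}_n$ be the average of $n^2$ replications of $DY_n$. Then $\tilde X_{n+1}=X_n-a_n\overline{DY}_n+\delta_nZ_n$, with independently generated standard normal $Z_n$, satisfies* (A3) *and* (A4).

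PROOF. By Taylor's formula, $|E_{\mathscr B_n}DY_n-\nabla f(X_n)|\le Kc_n$.

In (a), $DY_n-E_{\mathscr B_n}DY_n$ is $N(0,\sigma^2I/2c_n^2)$ and independent of the past. So (1) holds with $T_n=\sigma^2a_n/4c_n^2$ and $\varepsilon_n=Kc_n$. Then $\sum a_n\varepsilon_n^2/T_n\le K\sum c_n^4<\infty$.

In (b), put $b_n=\overline{DY}_n-\nabla f(X_n)$. The errors are orthogonal, so we can take $\varepsilon_n^2=K(c_n^2+n^{-2}c_n^{-2})\le K/n$. Then $\sum a_n\varepsilon_n^2/T_n\le K\sum n^{\beta-\alpha-1}<\infty$. □

For instance, take $a_n=a_1n^{-3/4}$ in (a). Local minima are then guaranteed for $3/8-1/(8r)<\gamma<3/8$, and are not guaranteed for $1/4<\gamma<3/8-1/(8r)$. Part (b), with $\alpha+r\beta<1$, solves the problem of Kushner (1974) in his observation model, for all data satisfying (A1) and (A2).

**5. Extensions.** The theorems describe what a local recursion does, and make no claim of efficiency. The admissible cooling exponent in Theorem 1 is of order $1/r$. Some deterioration with dimension is to be expected, since even approximating a local minimum of a quadratic on a polytope is NP-hard (Ahmadi and Zhang (2022)).

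The line $\alpha+\nu\beta=1$ is not treated here. Neither are anisotropic noise, sets with cusps, or projection in place of discarding infeasible steps. Lemma 1 needs $\sum a_n^2<\infty$, so for stochastic gradient descent without added noise only the negative result is proved. Whether $\alpha<2/(r+3)$ suffices for that method under (A2′) is left open.
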